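# Two-filter Kalman smoothing and block tridiagonal systems: sharp limits on worst-case backward stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mayne–Fraser (MF) smoother runs a forward and a backward filter independently and merges their outputs at each time. Aravkin, Bell, Burke and Pillonetto proved that its pivots obey the same eigenvalue bounds as those of the Rauch–Tung–Striebel (RTS) smoother. We ask whether MF, or any other local way of merging two independent filters, is backward stable. We use a worst-case model in which the block tridiagonal system has spectrum in $[1/\kappa,1]$, each filter is exact for its own perturbation of size $\epsilon$, and all else is exact. RTS then has backward error at most $\epsilon$.

First, we show that the MF pivots bound the condition number independently of the horizon. Second, we deduce that, after block diagonal scaling and for $\epsilon\kappa$ small, MF loses backward stability on every ill-conditioned system. Its worst first-order forward error, over all dimensions, is of order $\epsilon\kappa\log\kappa$. Third, we prove that every rule that merges the two filters over a window of width $w$ has worst-case backward error at least of order
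$$\min\{\epsilon\kappa/w^2,\ \sqrt\epsilon/w\},$$
provided $w$ is at most a small multiple of the horizon, of $\sqrt\kappa$ and of $1/\sqrt\epsilon$. Finally, we give a scheme that attains this order in the same model and range.

## I. Introduction

Fixed-interval smoothers estimate the whole trajectory of a noisy dynamical system from a batch of measurements. They are used directly in tracking and navigation, and as inner solvers for nonlinear and robust estimation. We consider the linear model
$$x_1=x_0+\omega_1,\qquad x_k=G_kx_{k-1}+\omega_k\ \ (2\le k\le N),\qquad z_k=H_kx_k+\nu_k\ \ (1\le k\le N). \tag{I.1}$$
Here $x_k\in\mathbb R^n$, $x_0$ is given, and the noises are independent centered Gaussians with positive definite covariances $Q_k$ and $R_k$.

**a) Smoothing algorithms and their stability.** RTS [2] sweeps forward and then backward. Mayne's smoother M [3] does the reverse. MF [3], [4] makes two independent sweeps and merges them. This independence is convenient for parallel computation, and recent work gives a two-GPU version [5] and a square-root version [6]. A parallel smoother based instead on one orthogonal factorization appears in [7].

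Aravkin, Bell, Burke and Pillonetto [1] identified RTS, M and MF with elimination methods for one block tridiagonal system. They added a hybrid whose two sweeps meet in the middle and exchange information. They proved that all four methods invert only matrices with eigenvalues between the extreme eigenvalues of the system, and in this sense found MF as stable as RTS.

Scalar two-sided sweeps were studied by Babuška [8], Bar-On and Leoncini [9] and Malyshev [10]. From this line of work comes the observation that each computed entry belongs to the solution of its own nearby system. It is known from Gauss–Jordan elimination [11] that this property does not guarantee a small residual.

These analyses concern particular formulas. We ask about the two-filter idea itself: *can two independent filters be merged locally in a backward stable way?* To our knowledge this question has not been considered.

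In the worst-case error model of Section II, the answer is no. Consider systems with spectrum in $[1/\kappa,1]$, filter errors of size $\epsilon$, and a window width $w$ with
$$N\ge5w,\qquad 200\,w\le\min\{\sqrt\kappa,\ 1/\sqrt\epsilon\}. \tag{I.2}$$
The best backward error that any scheme can guarantee is, up to absolute constants,
$$\Phi=\min\{\epsilon\kappa/w^2,\ \sqrt\epsilon/w\}. \tag{I.3}$$
With a fixed window and no bound on $\kappa$, half of the digits are lost. The hybrid of [1], after a shift of order $\epsilon$, has backward error of order $\epsilon$.

**b) Outline of the paper.** Section II recalls the algorithms and sets up the error model. Section III proves a converse to the MF pivot bound of [1]. Section IV finds the backward and forward errors of MF, and Section V gives a numerical example. Section VI proves the lower bound (I.3) and a version for square-root filters. Section VII presents a matching algorithm.

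## II. Two-filter smoothing and block tridiagonal systems

As shown in [1, Sec. II], the smoothed trajectory $e$ solves
$$Ae=r,\qquad A=H^TR^{-1}H+G^TQ^{-1}G, \tag{II.1}$$
where $H,R,Q$ are block diagonal and $G$ is unit block lower bidiagonal. The matrix $A$ is positive definite and block tridiagonal. We write $b_k=A_{kk}$ and $c_k=A_{k,k-1}$, and assume $r\ne0$.

Every such system comes from a model (I.1). For $0<\delta<\lambda_{\min}(A)$, factor $A-\delta I=G^TQ^{-1}G$ and take $H=I$, $R=\delta^{-1}I$, $x_0=0$, $z=r/\delta$.

**Algorithm II.1 (MF, in the form of [1, Sec. VII]).**

1. Set $d_1^f=b_1$, $s_1^f=r_1$. For $k=2,\dots,N$, set
$$d_k^f=b_k-c_k(d_{k-1}^f)^{-1}c_k^T,\qquad s_k^f=r_k-c_k(d_{k-1}^f)^{-1}s_{k-1}^f.$$
2. Set $d_N^b=b_N$, $s_N^b=r_N$. For $k=N-1,\dots,1$, set
$$d_k^b=b_k-c_{k+1}^T(d_{k+1}^b)^{-1}c_{k+1},\qquad s_k^b=r_k-c_{k+1}^T(d_{k+1}^b)^{-1}s_{k+1}^b.$$
3. For every $k$, set $e_k=(d_k^f+d_k^b-b_k)^{-1}(s_k^f+s_k^b-r_k)$.

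RTS, M and the hybrid instead find one block of $e$, at the end, the beginning or the middle. They obtain the other blocks by the substitutions
$$e_j=(d_j^f)^{-1}(s_j^f-c_{j+1}^Te_{j+1}), \tag{II.2}$$
$$e_j=(d_j^b)^{-1}(s_j^b-c_je_{j-1}). \tag{II.3}$$

All norms are Euclidean or spectral. For a set $\mathcal I$ of times, $P_{\mathcal I}$ projects onto those blocks and $\|x\|_{\mathcal I}=\|P_{\mathcal I}x\|$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, independent of $n$ and $N$.

Let $\mathcal A_\kappa$ be the set of positive definite block tridiagonal matrices with $\kappa^{-1}I\preceq A\preceq I$. We allow $\kappa=\infty$. The *backward error* of $x$ is
$$\eta(x)=\frac{\|Ax-r\|}{\|x\|}=\min\{\|\Delta\|:(A+\Delta)x=r\},$$
with $\eta(0)=\infty$. Its numerator is the norm of the gradient of the negative log posterior.

A *run at precision $\epsilon$* is a pair
$$A^f=A+E^f,\qquad A^b=A+E^b,\qquad \|E^f\|,\|E^b\|\le\epsilon,$$
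with $E^f,E^b$ symmetric and block tridiagonal. Step 1 and (II.2) use $A^f$. Step 2 and (II.3) use $A^b$. Everything else is exact, including $r$ and the $b_k$ in step 3. The output is denoted by $\hat e$.

This is the form that the error analysis of Cholesky factorization takes for each sweep [12, Ch. 10]. Leaving out other errors strengthens our lower bounds. Our upper bounds are statements about this model.

The lower bounds in Theorems IV.1 and VI.1 use only perturbations $b_k\mapsto(1+\delta_k)b_k$ with $|\delta_k|\lesssim\epsilon$. The standard model of rounding permits these in each sweep separately. Indeed, if the term $t$ subtracted from $b_k$ acquires a factor $(1+\delta_k)^{-1}$ and the difference acquires a factor $1+\delta_k$, the result is $(1+\delta_k)b_k-t$.

**Lemma II.1.** *Suppose $\epsilon\|A^{-1}\|\le1/4$. Define*
$$E^{(k)}=P_{[1,k]}E^fP_{[1,k]}+P_{[k,N]}E^bP_{[k,N]},\qquad A^{(k)}=A+E^{(k)}.$$
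*Then $\|E^{(k)}\|\le2\epsilon$ and $A^{(k)}\succeq A/2$. Let $x^{(k)}=(A^{(k)})^{-1}r$.*

1. *MF returns $\hat e_k=x^{(k)}_k$. The other blocks of $x^{(k)}$ follow from this one by (II.2) and (II.3).*
2. *For $k<l$, the matrix $E^{(l)}-E^{(k)}$ is supported on $[k,l]\times[k,l]$, and*
$$x^{(l)}-x^{(k)}=-(A^{(l)})^{-1}(E^{(l)}-E^{(k)})\,x^{(k)}. \tag{II.4}$$

*Proof.* The two bounds are immediate. All pivots are invertible because $A^f$, $A^b$ and $A^{(k)}$ are positive definite.

Except for its $(k,k)$ block, $A^{(k)}$ agrees with $A^f$ on $[1,k]^2$ and with $A^b$ on $[k,N]^2$. That block is $A^f_{kk}+A^b_{kk}-b_k$. Eliminating from both ends toward $k$ gives part 1.

A block $(i,j)$ with $|i-j|\le1$ and $\min(i,j)<k$ comes from $E^f$ in both $E^{(k)}$ and $E^{(l)}$. One with $\max(i,j)>l$ comes from $E^b$ in both. This gives the support, and (II.4) follows from $A^{(l)}x^{(l)}=A^{(k)}x^{(k)}$. ∎

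RTS solves $A^fx=r$ and M solves $A^bx=r$, so both have $\eta\le\epsilon$. Meeting at one time $k$ and substituting outward, as the hybrid does, gives $\eta(x^{(k)})\le2\epsilon$. Applied to $A+4\epsilon I$, this gives $\eta\le6\epsilon$ however ill-conditioned $A$ is. MF, in contrast, takes one block from each of $N$ different vectors.

## III. Characterizing the two-filter pivots

Let $\gamma_k=d_k^f+d_k^b-b_k$ be the unperturbed MF pivots. Taking $r$ supported at time $k$ in Algorithm II.1 gives the familiar identity $\gamma_k^{-1}=(A^{-1})_{kk}$ [13]. This is the smoothed covariance of $x_k$. Put
$$\Sigma=\operatorname{diag}(\gamma_k^{-1}),\qquad \mu=\|\Sigma\|,\qquad S=\operatorname{diag}((-1)^kI).$$

The pivot bound of [1] gives $\mu\le\|A^{-1}\|$. The standard converse, used for twisted factorizations in [14], is $\|A^{-1}\|\le N\mu$. The next theorem removes the horizon.

**Theorem III.1.** *Every positive definite block tridiagonal $A$ satisfies $A^{-1}\preceq\Sigma SAS\Sigma$. In particular,*
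$$\min_k\lambda_{\min}(\gamma_k)=\frac1\mu\le\sqrt{\lambda_{\min}(A)\,\lambda_{\max}(A)}. \tag{III.1}$$
*No smaller function of the two extreme eigenvalues is valid for all $N$.*

*Proof.* Let $K=A^{-1}$. Applying (II.3) to the $j$th block column of $K$ gives
$$K_{ij}=-(d_i^b)^{-1}c_iK_{i-1,j}\qquad(i>j).$$
So the block lower triangular part of $K$, diagonal included, is $(I-T)^{-1}\Sigma$, where $T$ has only the blocks $T_{i,i-1}=-(d_i^b)^{-1}c_i$.

Set $X=\Sigma^{-1/2}K\Sigma^{-1/2}$, $V=\Sigma^{-1/2}T\Sigma^{1/2}$ and $Z=(I+V)(I-V)^{-1}$. Then
$$X=(I-V)^{-1}+(I-V)^{-T}-I=\tfrac12(Z+Z^T).$$
Since $SVS=-V$, we have $SZS=Z^{-1}$. Hence
$$SXS=\tfrac12(Z^{-1}+Z^{-T})=Z^{-1}XZ^{-T}.$$
Write $Z=X+W$ with $W$ skew-symmetric. Taking inverses gives
$$SX^{-1}S=Z^TX^{-1}Z=X+W^TX^{-1}W\succeq X.$$
This is the matrix inequality. Taking norms gives $\|A^{-1}\|\le\mu^2\|A\|$, which is (III.1).

For sharpness, take the scalar tridiagonal Toeplitz matrix of order $N$ with extreme eigenvalues $\alpha<\beta$. It has $b=(\alpha+\beta)/2$, and $|c|\to(\beta-\alpha)/4$ as $N\to\infty$. The least forward pivot and the least backward pivot both tend to $d=(b+\sqrt{\alpha\beta})/2$. Thus $\liminf\min_k\gamma_k\ge2d-b=\sqrt{\alpha\beta}$. ∎

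The RTS and M pivots admit no such converse, even when taken together. Let $n=1$, $N=2m+1$ and $Q_k=1$, with no measurements. Let $G_k=2$ for the first $m$ transitions and $G_k=1/2$ for the rest.

The variances $\pi_k\ge1$ of $x_k$ satisfy $\pi_{m+1}\ge4^m$ and $\pi_N\le8/3$. The pivots are $d_k^b=1$ and $d_k^f=\pi_k^{-1}+G_{k+1}^2$, with $G_{N+1}=0$. All of them lie in $[1/4,5]$, although $\|A^{-1}\|\ge4^m$.

## IV. Backward and forward errors of the MF smoother

The backward error of MF is governed by $\mu$. For a lower bound we must remove ill-conditioning that is due only to scaling. A block diagonal change of variables makes every $b_k=I/2$. Then $A+SAS=I$, so $A\preceq I$.

**Theorem IV.1.** *Let $0\prec A\preceq I$ be block tridiagonal, with $\epsilon\|A^{-1}\|\le1/32$.*

1. *Every run of MF has $\eta(\hat e)\le230\,\epsilon\mu$.*
2. *If all $b_k=I/2$, then some right-hand side and some run give*
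$$\eta(\hat e)\ge\tfrac14\,\epsilon\mu\ge\tfrac14\,\epsilon\sqrt{\lambda_{\max}(A)/\lambda_{\min}(A)}.$$

*Proof.* Note that $1\le\mu\le\|A^{-1}\|$. Let $P=P_{[k,k+1]}$ and $\delta_k=\|P(x^{(k+1)}-x^{(k)})\|$, with $\delta_0=\delta_N=0$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So $\|P(A^{(k+1)})^{-1}P\|\le2\|PA^{-1}P\|\le4\mu$. By (II.4),
$$\delta_k\le16\epsilon\mu\|Px^{(k)}\|\le16\epsilon\mu(\|P\hat e\|+\delta_k),$$
and therefore $\delta_k\le32\epsilon\mu\|P\hat e\|$.

Block $k$ of the identity $A\hat e-r=A^{(k)}(\hat e-x^{(k)})-E^{(k)}\hat e$ now gives
$$\|(A\hat e-r)_k\|\le2(\delta_{k-1}+\delta_k)+2\epsilon\|\hat e\|_{[k-1,k+1]}\le130\,\epsilon\mu\,\|\hat e\|_{[k-1,k+1]}.$$
Summing squares proves part 1.

For part 2, choose $k$ and a unit vector $v$ with $\gamma_kv=v/\mu$. Let $x$ have block $v$ at time $k$ and zeros elsewhere. Take
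$$E^f=E^b=\epsilon P_{\{k\}},\qquad r=(A+\epsilon P_{\{k\}})x.$$
For $j\ne k$ we have $x^{(j)}=x$, so $\hat e_j=0$. Since $A^{(k)}=A+2\epsilon P_{\{k\}}$,
$$\hat e_k=(\gamma_k+2\epsilon I)^{-1}(\gamma_k+\epsilon I)v=\theta v,\qquad \theta=\frac{1+\epsilon\mu}{1+2\epsilon\mu}.$$
Block $k$ of the residual is $(\theta/2-1/2-\epsilon)v$. Hence
$$\eta(\hat e)\ge\frac{1-\theta}{2\theta}=\frac{\epsilon\mu}{2(1+\epsilon\mu)}\ge\frac{\epsilon\mu}4.$$
The remaining inequality follows from (III.1) and $\lambda_{\max}(A)\le1$. ∎

### A. Forward error

Define the first-order error amplification of MF by
$$\chi(A)=\limsup_{\epsilon\to0}\ \sup_{r,\ \mathrm{runs}}\frac{\|\hat e-e\|}{\epsilon\|e\|}.$$
For RTS the corresponding quantity is $\|A^{-1}\|\le\kappa$. By Lemma II.1, any single block of MF has amplification at most $2\kappa$. The whole trajectory can be worse by a logarithm, which comes from triangular truncation [15].

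**Theorem IV.2.** *For finite $\kappa$, every $A\in\mathcal A_\kappa$ has $\chi(A)\le\kappa(8+2\log_2\kappa)$. For every finite $\kappa\ge4\cdot10^4$, there are $n\lesssim\log\kappa$, a horizon $N$, and $A\in\mathcal A_\kappa$ with $\chi(A)\gtrsim\kappa\log\kappa$.*

*Proof.* Write $A^{-1}=L+\Sigma+L^T$ with $L$ strictly block lower triangular. Let $E^*$ be the matrix whose $k$th block row is that of $E^{(k)}$. Bounding its three block diagonals separately gives $\|E^*\|\le4\epsilon$. By Lemma II.1,
$$\hat e-e=-(LE^f+L^TE^b+\Sigma E^*)e+O(\epsilon^2\|e\|).$$
Using $E^f=\epsilon I$ and $E^b=0$ for the lower bound, we obtain
$$\|L+\Sigma\|\le\chi(A)\le2\|L\|+4\kappa. \tag{IV.1}$$

*Upper bound.* If $Y$ has block bandwidth $j\ge1$, its strictly lower part has norm at most $(2+\log_2j)\|Y\|$. To see this, cut time into intervals of length $2^{\lceil\log_2j\rceil}$ and bisect them repeatedly. The couplings between adjacent intervals form a direct sum of submatrices of $Y$. So do the couplings at each of the $\lceil\log_2j\rceil$ levels of bisection.

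Apply this to each term of $A^{-1}=\sum_{j\ge0}(I-A)^j$. Jensen's inequality for the geometric distribution gives
$$\|L\|\le\sum_{j\ge1}(2+\log_2j)(1-1/\kappa)^j\le\kappa(2+\log_2\kappa).$$

*Lower bound.* Let $U$ be the $N\times N$ down-shift. For $1\le l\le m$, put
$$\rho_l=1-2^{-l},\qquad T_l=2^{-l}U(I-\rho_lU)^{-1},\qquad T=\sum_{l=1}^mT_l.$$
Then $\|T_l\|\le1$. Since $\mathbf 1^TT\mathbf 1/N\to m$, we may fix $N$ so that $\|T\|\ge m/2$.

The matrix $T-T^T$ is a Toeplitz section. With $s=|\sin(\theta/2)|$, its symbol has modulus at most
$$\sum_l\frac{2^{1-l}|\sin\theta|}{4^{-l}+4\rho_ls^2}\le4\sum_l\min\{2^ls,(2^ls)^{-1}\}\le16.$$
Thus $\|T-T^T\|\le16$.

Let $a=m^22^m$. A trajectory with $n=2m+2$ consists of scalar sequences $v,p_l,q_l,y\in\mathbb R^N$. Let $J$ map it to
$$\begin{aligned}
\xi_0&=v/a, & \xi_l&=(I-\rho_lU)p_l-m^{-1}2^{-l}Uv,\\
\xi_*&=m^{-2}y-m^{-1}\textstyle\sum_l(p_l-q_l),\quad & \xi_l'&=(I-\rho_lU^T)q_l-m^{-1}2^{-l}U^Tv.
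\end{aligned}$$
Each scalar row involves at most two consecutive times, and $\|J\|\le5$. So $A=J^TJ/25$ is block tridiagonal and $A\preceq I$.

If only $\xi_0$ is nonzero, the solution of these equations is
$$v=a\xi_0,\qquad p_l=\tfrac amT_l\xi_0,\qquad q_l=\tfrac amT_l^T\xi_0,\qquad y=a(T-T^T)\xi_0.$$
Its norm is at most $17a\|\xi_0\|$. If $\xi_0=0$, then $v=0$ and the solution has norm at most $(2^m+m^2+m\sqrt{2m}\,2^m)\|\xi\|\le3a\|\xi\|$. Hence $\|A^{-1}\|\le10^4a^2$.

Because $v$ depends only on $\xi_0$, the $(y,v)$ submatrix of $A^{-1}=25J^{-1}J^{-T}$ is $25a^2(T-T^T)$. The same submatrix of $L+\Sigma$ is $25a^2T$. By (IV.1), $\chi(A)\gtrsim a^2m$. Taking the largest $m$ with $10^4a^2\le\kappa$ gives $a^2\asymp\kappa$ and $m\asymp\log\kappa$. ∎

## V. Numerical example

The loss of backward stability can be checked by hand. Take the unnormalized system
$$A=\begin{bmatrix}3&-1\\-1&0.3336\end{bmatrix},\qquad r=\begin{bmatrix}0\\1\end{bmatrix},\qquad e=\begin{bmatrix}1250\\3750\end{bmatrix},$$
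and round every operation to four significant digits. The forward sweep gives $d_2^f=0.0003$ and $s_2^f=1$. The backward sweep gives $d_1^b=0.002$ and $s_1^b=2.998$.

| Smoother | Output | Relative error | $\eta$ |
|---|---|---|---|
| RTS | $(1111,\ 3333)$ | $0.11$ | $3.2\times10^{-5}$ |
| M | $(1499,\ 4496)$ | $0.20$ | $2.1\times10^{-4}$ |
| MF | $(1499,\ 3333)$ | $0.12$ | $3.4\times10^{-1}$ |

The three forward errors are comparable. RTS and M err along the line $x_2\approx3x_1$, where the objective is nearly flat. MF takes one coordinate from each and lands far from that line.

## VI. General two-filter schemes and a lower bound

One might hope to repair MF by regularizing, by changing the filters, or by averaging over nearby times. The following definition allows all of these.

A *two-filter scheme of width $w\ge1$* computes each $\hat e_k$ as an arbitrary function of:

- the block rows $j<k+w$ of $A^f$;
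- the block rows $j>k-w$ of $A^b$;
- the exact block rows $j$ of $A$ with $|j-k|<w$;
- the whole exact vector $r$.

The functions may depend on $k,n,N,\epsilon,\kappa$, and their cost is unrestricted. MF has width 1. The hybrid has width about $N/2$, because its substitutions carry information from each sweep into the other half.

**Theorem VI.1.** *Assume (I.2), and let $n\ge1$. For every two-filter scheme of width $w$, there are $A\in\mathcal A_\kappa$, a right-hand side, and a run at precision $\epsilon$ with*
$$\eta(\hat e)\gtrsim\min\{\epsilon\kappa/w^2,\ \sqrt\epsilon/w\}.$$

The proof places an unknown parameter in the middle of the time interval. Early outputs learn it only from the backward filter, and late outputs only from the forward filter. A small residual forces the two groups to agree closely, even when the filters disagree slightly. We then use a chain of partly indistinguishable runs, a device from lower bounds for distributed agreement [16].

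*Proof.* Take $n=1$ and $N=5w$. For larger dimensions, pad $A$ with an identity matrix and $r$ with zeros; all the estimates below remain valid.

*Step 1: a family of systems.* Let $D$ be the first-difference matrix, $(Dx)_i=x_{i+1}-x_i$, and let $P=P_{[2w+1,3w]}$. Put
$$A(t)=\tfrac15D^TD+tP,\qquad r=P\mathbf 1.$$
The solution is $e=\mathbf 1/t$.

For any $i$ and any $j\in[2w+1,3w]$, Cauchy–Schwarz gives $x_i^2\le2x_j^2+6w\|Dx\|^2$. Averaging over $j$ and summing over $i$ gives $\|x\|^2\le10\|Px\|^2+30w^2\|Dx\|^2$. Since also $\|D\|\le2$,
$$\frac t{10}I\preceq A(t)\preceq I\qquad\text{for }0<t\le\frac1{15w^2}. \tag{VI.1}$$

Let $\tau=\max\{10/\kappa,\sqrt\epsilon/w\}$. By (I.2), $\epsilon\le\tau\le1/(200w^2)$. So $A(t)\in\mathcal A_\kappa$ for $\tau\le t\le2\tau$.

Let $\eta_0$ be the supremum of the scheme's backward error over these systems and all their runs. Since $\tau\ge\Phi$, we are done unless $\eta_0\le\tau/1000$. Assume this.

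*Step 2: consequences of a small residual.* Let $x$ be an output for $A(t)$. Put $h=x-e$ and $g=A(t)h$. Then $\|g\|\le\eta_0\|x\|$, and (VI.1) gives
$$\|h\|\le10\|g\|/t\le\|x\|/100.$$
Since $\|e\|\le\sqrt{5w}/\tau$, it follows that $\|x\|\le3\sqrt w/\tau$.

Let $\alpha(x)$ and $\beta(x)$ be the means of the first $w$ and the last $w$ entries of $x$. Then
$$|\alpha(x)-1/t|\le\|h\|/\sqrt w\le0.03/\tau. \tag{VI.2}$$

Next, $D^TDx=5(g-tPh)$, so $\|D^TDx\|\le55\|g\|$. The kernel of $D^TD$ consists of the constants, and its least positive eigenvalue is $4\sin^2(\pi/(10w))\ge4/(25w^2)$. The functional $\alpha-\beta$ vanishes on constants and has norm $\sqrt{2/w}$. Therefore
$$|\alpha(x)-\beta(x)|\le\sqrt{\frac2w}\cdot\frac{25w^2}4\cdot55\,\eta_0\cdot\frac{3\sqrt w}\tau\le\frac{1500\,w^2\eta_0}\tau. \tag{VI.3}$$

*Step 3: the chain.* Let $\ell=\lceil\tau/\epsilon\rceil\le2\tau/\epsilon$, and put $t_j=\tau(1+j/\ell)$ for $0\le j\le\ell$. Consider two kinds of run:

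- $A=A^f=A^b=A(t_j)$, with output $u^j$;
- for $j<\ell$, $A=A^f=A(t_j)$ and $A^b=A(t_{j+1})$, with output $v^j$.

Both have precision $\epsilon$, since $t_{j+1}-t_j\le\epsilon$.

The parameter occurs only in rows $2w+1,\dots,3w$. The last $w$ outputs see these rows only through $A^f$, and the first $w$ outputs see them only through $A^b$. Hence
$$\beta(v^j)=\beta(u^j),\qquad \alpha(v^j)=\alpha(u^{j+1}).$$
Applying (VI.3) to $u^j$ and $v^j$ gives
$$|\alpha(u^{j+1})-\alpha(u^j)|\le3000\,w^2\eta_0/\tau.$$
On the other hand, (VI.2) gives $\alpha(u^0)-\alpha(u^\ell)\ge0.44/\tau$. Summing over $j$, we find $0.44\le6000\,w^2\eta_0\tau/\epsilon$. Thus
$$\eta_0\gtrsim\frac{\epsilon}{w^2\tau}=\min\Big\{\frac{\epsilon\kappa}{10w^2},\ \frac{\sqrt\epsilon}w\Big\}.\qquad∎$$

In particular, a scheme with backward error at most $C\epsilon$ on $\mathcal A_\kappa$ must have width at least $c\min\{N,\sqrt\kappa,1/\sqrt\epsilon\}$, where $c>0$ depends only on $C$.

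### A. Square-root filters

Square-root methods avoid forming $A$. They work with the least squares problem $\min\|Jx-y\|$, where $J^TJ=A$ and each row of $J$ involves at most two consecutive times.

Assign each row to the latest time it involves. Define runs and schemes as before, with $(J,y)$ in place of $(A,r)$. The copies $J^f,J^b$ have the pattern of $J$ and are within $\epsilon$ of it in norm. The backward error of $x$ is the infimum of $\|\Delta\|$ such that $x$ solves the least squares problem for $J+\Delta$.

**Corollary VI.1.** *Let $n=1$, $N=5w$ and $60w\epsilon\le1$. In this normwise model, every two-filter scheme of width $w$ has backward error at least $10^{-3}\sqrt{\epsilon/w}$ on some run of a problem with $\|J\|\le1$ and full column rank.*

*Proof.* Let $\tau=\sqrt{\epsilon/w}\ge\epsilon$. For $\tau\le t\le2\tau$, take
$$J(t)=\begin{bmatrix}D/\sqrt5\\tP\end{bmatrix},\qquad y=\begin{bmatrix}0\\P\mathbf 1\end{bmatrix}.$$
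This is a random walk with a flat prior, weakly observed in the middle. We have $J(t)e=y$ for $e=\mathbf 1/t$, and (VI.1) applies to $J(t)^TJ(t)=A(t^2)$.

Suppose all backward errors are below $\eta_0=\tau/1000$. Comparing an output $x$ with $e$ in the perturbed problem gives $\|(J+\Delta)x-y\|\le\eta_0\|e\|$. Hence
$$\|J(x-e)\|\le\eta_0(\|e\|+\|x\|).$$
Since $\sigma_{\min}(J)\ge\tau/\sqrt{10}$, we again obtain $\|x\|\le3\sqrt w/\tau$ and (VI.2). In place of (VI.3), we have
$$|\alpha(x)-\beta(x)|\le\sqrt{5w}\,\|Dx\|\le30\,w\eta_0/\tau.$$
Step 3 now gives $0.44\le120\,w\eta_0\tau/\epsilon=0.12$, a contradiction. ∎

## VII. New windowed two-filter algorithm

We now show that Theorem VI.1 is sharp. The idea is to merge the filters only at every $p$th time, fill the gaps by substitution, and then smooth the jumps. The last stage is polynomial smoothing of the kind used in multigrid [17].

**Algorithm VII.1 (Windowed two-filter algorithm).** The parameters are an integer $p\ge1$ and a shift $\sigma\in[0,1]$. Let $B=A+\sigma I$, $k_m=1+(m-1)p$ and $\mathcal I_m=[k_m,k_m+p-1]\cap[1,N]$.

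1. Run the two sweeps on $A^f+\sigma I$ and $A^b+\sigma I$.
2. For each $m$, compute $y_{k_m}$ by the MF formula for $B$, and the rest of $y$ on $\mathcal I_m$ by (II.3).
3. Set $\hat e=y$. For $i=1,\dots,p-1$, set
$$\hat e\leftarrow\hat e+\frac{r-B\hat e}{2\sin^2(i\pi/p)}.$$

Steps 2 and 3 each move information by at most $p-1$ times, so the scheme has width $2p-1$. For $p=1$ and $\sigma=0$ it is MF.

**Theorem VII.1.** *Assume (I.2). Take $p=\lceil w/2\rceil$. Take $\sigma=0$ if $\kappa\le w/\sqrt\epsilon$, and $\sigma=\sqrt\epsilon/w$ otherwise. Then Algorithm VII.1 has width at most $w$. For every $A\in\mathcal A_\kappa$, every right-hand side and every run at precision $\epsilon$,*
$$\eta(\hat e)\lesssim\min\{\epsilon\kappa/w^2,\ \sqrt\epsilon/w\}.$$

*Proof.* Put $\bar\kappa=\min\{\kappa,w/\sqrt\epsilon\}$. Then $\bar\kappa^{-1}I\preceq B\preceq2I$ and $\epsilon\bar\kappa\le1/200$.

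Define the polynomials
$$\phi(s)=\prod_{i=1}^{p-1}\Big(1-\frac s{2\sin^2(i\pi/p)}\Big),\qquad \psi(s)=\frac{1-\phi(s)}s.$$
Step 3 gives
$$B\hat e-r=\phi(B)(By-r),\qquad y-\hat e=\psi(B)(By-r). \tag{VII.1}$$
Comparing zeros and the value at $0$ shows that $\phi$ is the normalized Fejér kernel:
$$\phi(2\sin^2\theta)=\frac{\sin^2p\theta}{p^2\sin^2\theta}.$$
Hence, on $[0,2]$,
$$0\le\phi\le1,\qquad |s\phi(s)|\le2/p^2,\qquad |s\psi(s)|\le1,\qquad |\psi|\le p^2. \tag{VII.2}$$
The last bound uses Markov's inequality $|\phi'|\le(p-1)^2\max|\phi|$.

Apply Lemma II.1 to $B$, and write $x^m=x^{(k_m)}$. Then $y=x^m$ on $\mathcal I_m$. Let $\delta_m=\|x^{m+1}-x^m\|$, with $\delta_m=0$ if either index is out of range. By (II.4),
$$\delta_m\le8\epsilon\bar\kappa\,\|x^m\|_{[k_m,k_{m+1}]}\le8\epsilon\bar\kappa\,(\|y\|_{\mathcal I_m\cup\mathcal I_{m+1}}+\delta_m).$$
So $\delta_m\le16\epsilon\bar\kappa\|y\|_{\mathcal I_m\cup\mathcal I_{m+1}}$.

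Fix $m$. Let $P$ project onto $\mathcal I_{m-1}\cup\mathcal I_m\cup\mathcal I_{m+1}$, and put $Y_m=\|Py\|$ and $h=P(y-x^m)$. Then
$$\|h\|\le\delta_{m-1}+\delta_m\le32\epsilon\bar\kappa Y_m,\qquad \|Px^m\|\le2Y_m.$$
We also have
$$By-r=B(y-x^m)-E^{(k_m)}x^m.$$
The product of $\phi(B)$ or $\psi(B)$ with a block tridiagonal matrix has block bandwidth at most $p$. So on the rows $\mathcal I_m$ of (VII.1), we may replace $By-r$ by $Bh-E^{(k_m)}Px^m$. By (VII.2),
$$\|B\hat e-r\|_{\mathcal I_m}\le\Big(\frac{64\epsilon\bar\kappa}{p^2}+4\epsilon\Big)Y_m,\qquad \|y-\hat e\|_{\mathcal I_m}\le(32\epsilon\bar\kappa+4\epsilon p^2)Y_m.$$

Now sum squares, using $\sum_mY_m^2\le3\|y\|^2$. These estimates exclude $y=0$, since $r\ne0$. The second estimate and (I.2) give $\|\hat e\|\ge\|y\|/2$. The first then gives
$$\eta(\hat e)\lesssim\sigma+\epsilon+\epsilon\bar\kappa/w^2.$$
The last term equals $\Phi$, and the other two are at most $\Phi$. ∎

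## VIII. Conclusions

Equal pivot bounds do not make MF and RTS equally stable. In our error model, with block diagonal scaling and $\epsilon\|A^{-1}\|\le1/32$, the worst backward error of MF is of order $\epsilon$ times the largest smoothed covariance. By Theorem III.1, that factor is at least the square root of the condition number.

No other local merging rule removes the loss. In the range (I.2), Theorems VI.1 and VII.1 show that the best worst-case backward error at width $w$ is of order $\min\{\epsilon\kappa/w^2,\sqrt\epsilon/w\}$, for every state dimension. The exchange of information in the hybrid of [1] was introduced to save work. It also gives a backward stability that no local merging of two independent filters can guarantee.

These are worst-case results for one pair of sweeps. They do not address typical rounding errors, or iterative refinement with further sweeps.
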